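\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newproof{pf}{Proof}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{Memory requirements for the resampling of quantized band-limited Gaussian signals with flat power spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A band-limited Gaussian signal with flat spectrum is quantized at the Nyquist rate, and the symbols that the same quantizer would have produced at intermediate instants are to be recovered. For scalar quantizers in which no level has probability above $1/2$, the probability of error at the half-sample delay is shown to exceed an absolute constant, whatever the number of levels and the estimator. We then determine, up to constant factors, how much memory is needed to reduce the error. Let the quantizer, the resampler and the signal decoder all work on sliding windows of $r$ samples. Fix the alphabet, and fix a mean-square distortion strictly between the Shannon limit and the signal variance. The least $r$ for which $L$ equally spaced delays can be served with average probability of error $\varepsilon\le1/2$ is of order $\log(1/\varepsilon)+\min\{\log L,1/\varepsilon\}$, uniformly in $L\ge2$. Two lower bounds and a matching construction are given. The symbols used by the construction are code digits rather than amplitude levels.
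\end{abstract}

\begin{keyword}
quantization, sampling rate conversion, sliding-block codes, lower bounds
\end{keyword}

\maketitle

\section{INTRODUCTION}

The Nyquist samples of a band-limited signal determine its samples on every other grid, and the theory of rate conversion rests on this fact~\cite{schafer}. After quantization the choice of the grid matters. A converter can only estimate the symbols that would have been recorded with a different clock, and some of its estimates will be wrong.

Lanucara and Borghi studied this degradation for Gaussian signals with flat spectrum, first for one-bit quantization~\cite{lb07} and then for antisymmetric quantizers with several levels~\cite{lb10}. Their converter applies a sinc interpolation to the recorded values and quantizes the result. The correlation between estimate and target approaches one as levels are added, but wrong symbols remain frequent. In the tables of Ref.~\cite{lb10} for eight levels, about one symbol in four is wrong at the half-sample delay. Since their analysis concerns one scheme, it leaves open how much of this error is unavoidable.

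The present paper answers that question, up to constants, for all time-invariant schemes with a finite window. In the setting of Ref.~\cite{lb10} the gain is limited. For the quantizers of Max~\cite{max}, no estimator lowers the probability of error by more than the factor $e$, and no antisymmetric scalar quantizer without a zero level brings the half-sample error below an absolute constant. The quantizer must therefore have memory. Suppose that it has $K$ symbols, and that its output must allow the signal to be decoded with a fixed relative mean-square error strictly between $K^{-2}$ and $1$. We prove that the window length needed to serve $L\ge2$ equally spaced delays with average probability of error $\varepsilon$ is
\begin{equation}
r_{\min}\asymp\log\frac1\varepsilon+\min\Big\{\log L,\frac1\varepsilon\Big\},
\label{law}
\end{equation}
where the same window length bounds the quantizer, the resampler and the decoder. Thus the best error decreases like $1/r$ while $r$ is small compared with $\log L$, and exponentially once $r$ is large compared with $\log L$. For a continuously variable delay the exponential regime is never reached.

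Sliding-window quantizers, and their construction from block codes by means of markers extracted from the source, go back to Gray, Neuhoff and Ornstein~\cite{gno}. Coding theorems for continuous-time sources are given in Ref.~\cite{pursley}, and limits on the reconstruction of band-limited signals from quantized samples in Refs.~\cite{boche,krahmer}. These works measure the error in the analogue signal, rather than the agreement of symbols recorded with different clocks. In the study of convolutional networks it is known that pointwise nonlinearities do not commute with fractional shifts~\cite{mcgreivy}, and that a grid selected by the signal restores consistency under integer shifts~\cite{chaman}. Our second lower bound uses an argument from homomorphism testing~\cite{blr}, related to the stability theorems of Becker and Chapman~\cite{becker}. An exact obstruction of a similar kind is the index that separates the shift from the identity among quantum cellular automata~\cite{gnvw}. To our knowledge, neither of the two lower bounds, nor Eq.~(\ref{law}), has appeared before.

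\section{PRELIMINARIES}

Let $x(t)$ be the stationary Gaussian process with zero mean and covariance $\langle x(s)x(t)\rangle=\sinc(t-s)$, where $\sinc t=\sin(\pi t)/(\pi t)$ and $\langle\cdot\rangle$ denotes expectation. For each $t$ the variables $x(t+k)$, $k\in\mathbb Z$, are independent and standard. With $x_k=x(k)$ one has, for each $t$, almost surely and in mean square,
\begin{equation}
x(t)=\sum_k x_k\,\sinc(t-k).
\label{sampling}
\end{equation}

Let $\mathcal A=\{0,\dots,K-1\}$, with $K\ge2$, and let $r=2n+1$, with $n\ge0$. A \emph{quantizer} with window $r$ is a measurable map $F:\mathbb R^r\to\mathcal A$. When clocked at time $t$ it produces
\begin{equation}
u(t)=F[x(t-n),\dots,x(t+n)].
\end{equation}
Only the symbols $u_k=u(k)$ are recorded. A \emph{resampler} $G$ and a \emph{decoder} $R$ with window $r$ produce, for $0\le\lambda<1$,
\begin{equation}
\tilde u(k+\lambda)=G_\lambda(u_{k-n},\dots,u_{k+n}),\qquad
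\tilde x(k+\lambda)=R_\lambda(u_{k-n},\dots,u_{k+n}).
\end{equation}
These maps take values in $\mathcal A$ and $\mathbb R$, respectively, and are only required to be measurable in $\lambda$. We call $(F,G,R)$ a \emph{scheme}. Its \emph{distortion} is $\int_0^1\langle[x(\lambda)-\tilde x(\lambda)]^2\rangle\,d\lambda$.

As in Refs.~\cite{lb07,lb10}, where the quantizer has $n=0$, the target of the resampler is $u(t)$. The probability of error, which has period one, and its averages are
\begin{equation}
p(t)=\Pr\{\tilde u(t)\ne u(t)\},\qquad
\bar p_L=\frac1L\sum_{i=0}^{L-1}p(i/L),\qquad
\bar p_\infty=\int_0^1p(\lambda)\,d\lambda .
\end{equation}

A constant quantizer can be resampled without error, so the lower bounds assume that
\begin{equation}
1-\sum_{a\in\mathcal A}\Pr\{u_0=a\}^2\ge\beta>0.
\label{beta}
\end{equation}
The left side is the probability that two independent copies of $u_0$ differ. If no symbol has probability above $1/2$, one can take $\beta=1/2$.

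A distortion at most $\Delta<1$ also implies Eq.~(\ref{beta}), with $\beta$ depending only on $K$ and $\Delta$. Indeed, for some $\lambda$, the independent variables $x(1+\lambda),\dots,x(N+\lambda)$ are reproduced from $N+2n$ symbols with mean-square error at most $\Delta$ each. The converse of the rate-distortion theorem~\cite{cover}, with $N\to\infty$, shows that the entropy of $u_0$ is at least $\frac12\log(1/\Delta)$. For fixed $K$, that entropy tends to zero with the left side of Eq.~(\ref{beta}).

The letters $c$ and $C$ denote positive constants, whose values may change between occurrences.

\section{THEORETICAL ANALYSIS}

\subsection{A lower bound for a single delay}

The first bound does not involve the number of symbols, and it allows the resampler to use the whole record. We perturb a distant block of samples so slightly that the record is likely to remain unchanged. The tails of the sinc function transmit the perturbation to the target.

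\begin{theorem}\label{th1}
Let a quantizer with window $r$ satisfy Eq.~(\ref{beta}), and let $0<\lambda<1$. If $\tilde u(\lambda)$ is any measurable function of the sequence $\{u_k\}$, then
\begin{equation}
p(\lambda)\ge e^{-Cr}\sin^8(\pi\lambda),
\end{equation}
where $C$ depends only on $\beta$.
\end{theorem}

\begin{pf}
Put $\varrho^2=4r/\beta$ and $Q=e^{\varrho^2/2}$. If $Y$ is a standard Gaussian vector or sequence and $a$ has Euclidean norm $|a|\le\varrho$, the likelihood ratio of $Y+a$ to $Y$ has second moment $e^{|a|^2}$. By the Schwarz inequality, for every event $E$,
\begin{equation}
\Pr\{Y+a\in E\}\le Q\,\Pr\{Y\in E\}^{1/2}.
\label{shift}
\end{equation}

For $Y$ standard in $\mathbb R^r$ define
\[
N(h)=\Pr\{F(Y+h)\ne F(Y)\},\qquad \omega(\delta)=\max_{|h|\le\delta}N(h).
\]
Both functions are continuous, by the continuity of translations in $L^1$, and $\omega(0)=0$. Let $Y'$ be an independent copy of $Y$. Markov's inequality gives $\Pr\{|Y-Y'|>\varrho\}\le\beta/2$. On bounding the density of $Y'$ by its maximum, we obtain
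\[
\beta/2\le(2\pi)^{-r/2}\int_{|h|\le\varrho}N(h)\,dh\le Q\,\omega(\varrho).
\]
The last step holds because the Gaussian density is at least $(2\pi)^{-r/2}/Q$ on the ball. We can therefore choose $\delta\le\varrho$ and $h_*$, with $|h_*|\le\delta$, such that
\begin{equation}
N(h_*)=\omega(\delta)=\frac{\beta}{2Q}\le\frac1{4r}.
\label{scale}
\end{equation}

The target is $F(y)$, where $y=[x(\lambda+j)]_{|j|\le n}$ is a standard Gaussian vector. Let $B=\{3r+1,\dots,4r\}$. By Eq.~(\ref{sampling}), adding a vector $a$ to the samples indexed by $B$ adds $\mathbf Ha$ to $y$, where $H_{jk}=\sinc(\lambda+j-k)$. In Appendix~A it is shown that $\mathbf H$ is invertible, and that there is an integer $m$ with
\begin{equation}
\|\mathbf H^{-1}\|\le m\le e^{Cr}/\sin(\pi\lambda).
\label{cauchy}
\end{equation}
Set $h=h_*/m$ and $a=\mathbf H^{-1}h$, so that $|a|\le\delta$. Dividing the shift $h_*$ into $m$ equal steps and applying Eq.~(\ref{shift}) to each gives $N(h_*)\le mQN(h)^{1/2}$. Hence
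\begin{equation}
N(h)\ge\Big(\frac{\beta}{2mQ^2}\Big)^2.
\label{small}
\end{equation}

Let $E_1$ be the event that adding $a$ changes no recorded symbol, and $E_2$ the event that it changes the target. Fewer than $2r$ symbols have a window meeting $B$, and each changes with probability at most $\omega(\delta)$. Thus $\Pr E_1\ge1/2$ by Eq.~(\ref{scale}), while $\Pr E_2=N(h)$. The event $E_1$ depends only on the samples $x_k$ with $2r+2\le k\le5r-1$, and $E_2$ depends only on $y$. For any two such events, Appendix~A gives
\begin{equation}
\Pr(E_1\cap E_2)\ge\tfrac12(\Pr E_1\,\Pr E_2)^2.
\label{decouple}
\end{equation}

On $E_1\cap E_2$ the original and the perturbed signal have the same record and different targets, so the resampler fails for one of them. By Eq.~(\ref{shift}),
\[
N(h)^2/8\le p(\lambda)+Q\,p(\lambda)^{1/2}\le2Q\,p(\lambda)^{1/2}.
\]
With Eq.~(\ref{small}) this gives $p(\lambda)\ge\beta^8/(2^{16}m^8Q^{18})$, and Eq.~(\ref{cauchy}) completes the proof. \qed
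\end{pf}

\subsection{A lower bound for many delays}

When many delays must be served, a much larger error is forced. The maps of an accurate resampler nearly compose like translations, so they nearly define a group action. On periodic records the action takes place on a finite set, and a large group must then have a large stabilizer. We show that this would carry information further than the window allows.

\begin{theorem}\label{th2}
Let the quantizer and the resampler have window $r$, and let Eq.~(\ref{beta}) hold. If $L\ge K^{9r}$, or if $L=\infty$, then
\begin{equation}
\bar p_L\ge\frac{\beta}{514\,r}.
\end{equation}
\end{theorem}

\begin{pf}
For real $t$, define a map $\Gamma_t$ on sequences of symbols by
\[
(\Gamma_tU)_k=G_{t-\lfloor t\rfloor}(U_{k+\lfloor t\rfloor-n},\dots,U_{k+\lfloor t\rfloor+n}).
\]
It commutes with the unit shift, and $\Gamma_{t+1}$ is $\Gamma_t$ followed by that shift.

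Write $u^s=\{u(k+s)\}_k$. By stationarity, each symbol of $\Gamma_tu^s$ differs from the corresponding symbol of $u^{s+t}$ with probability $p(t)$. Let $I$ be a set of $r$ consecutive integers. Compare $\Gamma_su^0$ with $u^s$ within distance $n$ of $I$, and compare both $\Gamma_tu^s$ and $\Gamma_{s+t}u^0$ with $u^{s+t}$ on $I$. This gives
\begin{equation}
\Pr\{\Gamma_t\Gamma_su^0\ne\Gamma_{s+t}u^0\ \text{somewhere on } I\}
\le r\,[2p(s)+p(t)+p(s+t)].
\label{compose}
\end{equation}
For $s,t\in[0,1)$ this event depends on at most $r+6n+1\le4r$ consecutive samples $x_k$.

Now let $\{\xi_k\}$ have period $4r$, with independent standard Gaussian values in a period. Let $\{\xi'_k\}$ have the same period, agree with $\xi_k$ for $|k|\le r$, and be drawn afresh for $r<k<3r$. Sliding $F$ along these sequences produces two periodic records $U$ and $U'$. By the preceding remark, Eq.~(\ref{compose}) holds for each of them in place of $u^0$. It extends to all real $s,t$ by integer shifts.

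The maps $\Gamma_t$ act on the set $S$ of pairs of $4r$-periodic records, which has $K^{8r}$ elements. Let $\mathcal G=(L^{-1}\mathbb Z)/4r\mathbb Z$, or $\mathcal G=\mathbb R/4r\mathbb Z$ if $L=\infty$, and let $\mu$ be the uniform probability on $\mathcal G$. Put
\[
v(t)=(\Gamma_tU,\Gamma_tU'),\qquad
\kappa=(\mu\times\mu)\{(s,t):\Gamma_tv(s)\ne v(s+t)\}.
\]
Four sets $I$ cover a period, and there are two records. Averaging Eq.~(\ref{compose}) therefore gives
\begin{equation}
\langle\kappa\rangle\le32\,r\,\bar p_L.
\label{defect}
\end{equation}

Fix a realization with $\kappa\le1/16$. The function
\[
M(\delta)=\mu\{t:v(t+\delta)\ne v(t)\}
\]
is even and subadditive. Suppose that $v(s+\delta)=v(s)$ and $v(s+t+\delta)\ne v(s+t)$. Then one of the pairs $(s,t)$, $(s+\delta,t)$ is counted in $\kappa$. Since $s$ and $s+t$ are independent under $\mu\times\mu$,
\[
[1-M(\delta)]\,M(\delta)\le2\kappa .
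\]
Consequently $M(\delta)\le1/2$ implies $M(\delta)\le4\kappa\le1/4$. By subadditivity, $\mathcal H=\{\delta:M(\delta)\le1/2\}$ is a subgroup of $\mathcal G$.

Call $s$ good if $\mu\{t:\Gamma_tv(s)\ne v(s+t)\}\le1/4$. The good points have measure at least $1-4\kappa\ge3/4$. If $s$ and $s'$ are good and $v(s)=v(s')$, then $v(s+t)=v(s'+t)$ for at least half of the $t$, so that $s-s'\in\mathcal H$. The good points thus lie in at most $|S|$ cosets, and $\mathcal H$ has index at most $\frac43K^{8r}\le K^{9r}$.

For finite $L$ the index is therefore at most $L$, so consecutive elements of $\mathcal H$ are at most one unit apart. For $L=\infty$ we have $\mathcal H=\mathcal G$, because the circle has no proper subgroup of finite index. In both cases there is $\delta\in\mathcal H\cap[2r,2r+1]$.

Say that the records \emph{agree at} $t$ if $(\Gamma_tU)_0=(\Gamma_tU')_0$. This is a property of $v(t)$, and it involves only the samples with $|k-\lfloor t\rfloor|\le2n$. The records agree at every $t\in[-1,1)$, because those samples are shared. Hence they agree at every $t\in[2r,2r+1)$ for which $v(t)=v(t-\delta)$. The last condition has period one in $t$, so it fails on a fraction $M(\delta)\le4\kappa$ of that interval. It follows that, for every realization, including those with $\kappa>1/16$, the records disagree on a fraction at most $16\kappa$ of $\mathcal G\cap[2r,2r+1)$.

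On the other hand, for fixed $t$ in that interval the relevant samples have $r<k<3r$. The two symbols are then independent copies of $\tilde u(t)$, and they differ with probability at least $\beta-2p(t)$. Taking expectations and using Eq.~(\ref{defect}), we find $\beta-2\bar p_L\le512\,r\bar p_L$. \qed
\end{pf}

\subsection{A scheme that matches both bounds}
\label{construction}

\begin{theorem}\label{th3}
Let $K\ge2$ and $K^{-2}<\Delta<1$. There are $c$, $C$ and $n_0$, depending only on $K$ and $\Delta$, with the following property. For all integers $n\ge n_0$ and $n\le b\le e^{cn}$, there is a scheme with window $2n+1$ and distortion at most $\Delta$ such that, for every $\lambda$,
\begin{equation}
p(\lambda)\le\frac Cn\,\mathrm{dist}(b\lambda,\mathbb Z)+e^{-cn}.
\label{upper}
\end{equation}
\end{theorem}

The rest of this section gives the proof. The signal is coded in frames whose starting times are selected by the signal itself. Each frame contains a field which, on being sampled, displays the position of the sampling grid relative to the frame. We first define an ideal waveform $u^*(t)$, and then approximate it by a quantizer with a finite window.

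Fix a small $\eta>0$, and then take $n$ large. The constants in $O(\eta)$ and $O(\sqrt\eta)$ are absolute. All other constants may depend on $K$ and $\eta$, but not on $n$ or $b$.

\paragraph{The codebook}
Let $\|f\|^2=d^{-1}\int_0^df(t)^2\,dt$. For a sufficiently large integer $d\ge2$, fixed from now on, there is a set $\mathcal C$ of at most $K^{d-1}$ smooth waveforms on $[0,d]$ with
\begin{equation}
\Big\langle\min_{\psi\in\mathcal C}\|x-\psi\|^2\Big\rangle\le K^{-2}+\eta.
\label{codebook}
\end{equation}
Indeed, the Gaussian rate-distortion theorem~\cite{cover} provides a code of this size for $(x_1,\dots,x_d)$ with mean-square error at most $K^{-2}+\eta/2$ per sample. Interpolate its words with the orthonormal functions $\sinc(t-k)$, $1\le k\le d$. The omitted samples are independent of the coded ones, and they add only $d^{-1}\sum_{k\notin[1,d]}\int_0^d\sinc^2(t-k)\,dt=O(d^{-1}\log d)$.

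\paragraph{The frames}
Put $\ell=\eta^3n$, and define
\[
g(t)=(1-\eta)\sinc[(1-\eta)t]\,e^{-t^2/n},\qquad
\Lambda(t)=\ell^{-1/2}\max\{1-|t|/\ell,0\}.
\]
Let $z=g*x$ and $w=\Lambda*z$. The zeros of $w$ serve as markers. Their mean number per unit time is at most $1/\ell$ (Appendix~B). We also use parameters $\sigma\in[0,d)$ and $\zeta_\psi\in[0,\eta]$, $\psi\in\mathcal C$, which will be fixed below.

For consecutive zeros $\tau<\tau'$ of $w$, put
\begin{equation}
s=\tau+\sigma,\qquad
J=\min\Big\{\Big\lfloor\frac n{8d}\Big\rfloor,\Big\lfloor\frac{\tau'-\tau-\sigma}d\Big\rfloor\Big\}.
\label{frame}
\end{equation}
Let $J_0=1+\lceil2\lceil\log_2b\rceil/(d-1)\rceil$. If $J>J_0$, the interval $[s,s+Jd)$ is a \emph{frame}. Frames are disjoint and have length at most $n/8$.

To each frame and each $i\in\{0,\dots,b-1\}$ we assign a string of $J$ words of $d$ symbols. The first word is $1\cdots1$. Every other word consists of a $0$ followed by $d-1$ free digits. The free digits of words $2,\dots,J_0$ contain, in fixed positions, the binary expansion of $J$ and the reflected binary (Gray) code of $i$, padded with zeros. The remaining words are \emph{data words}. The data word associated with the interval $[t,t+d)$, where $t=s+jd$ and $J_0\le j<J$, contains the index of
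\begin{equation}
\psi_t=\arg\min_{\psi\in\mathcal C}\big\{\|z(t+\cdot)-\psi\|+\zeta_\psi\big\},
\label{nearest}
\end{equation}
with ties broken in a fixed order. The strings for $i$ and $i+1$ differ in exactly one symbol.

For $t=s+j+\theta$, with $j\in\{0,\dots,Jd-1\}$ and $0\le\theta<1$, let $u^*(t)$ be symbol number $j$ of the string with $i=\lfloor b\theta\rfloor$. Outside the frames let $u^*(t)=0$. Likewise, let $x^*$ follow the selected codebook waveform on each data word, and vanish elsewhere. Both $u^*$ and $x^*$ are obtained from $z$ by rules that commute with all real translations.

\paragraph{Resampling the ideal waveform}
On the integer grid, a frame appears as one complete string. It begins at $k_0=\lceil s\rceil$, and its index is $i=\lfloor b(k_0-s)\rfloor$. Every word but the first begins with $0$. Hence $d$ ones followed by a zero occur precisely at the beginnings of frames. The samples $u^*(-n),\dots,u^*(n)$ therefore reveal $k_0$, $J$, $i$ and the data of every frame that meets $[-1,1]$.

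Given $J$ and the data, the integer $\lfloor b(t-s)\rfloor$ determines whether $t$ lies in the frame and, if it does, the value of $u^*(t)$. For $t\in b^{-1}\mathbb Z$ this integer equals $b(t-k_0)+i$, which is known. Thus $u^*$ is recovered exactly at the points $0,1/b,\dots,1$. We let $G_\lambda$ return the value at the point $\lambda_b$ of this set nearest to $\lambda$.

A frame produces at most $Jd+1$ jumps of $u^*$ at integer distances from $s$, and $b-1$ further jumps in the Gray code. The mean number of jumps per unit time is therefore at most $2+b/\ell$. Since $b\ge n$,
\begin{equation}
\Pr\{u^*(\lambda)\ne u^*(\lambda_b)\}\le(2+b/\ell)\,|\lambda-\lambda_b|
\le\frac Cn\,\mathrm{dist}(b\lambda,\mathbb Z).
\label{jumps}
\end{equation}

The decoder reproduces $x^*$, with the start $s$ of each frame replaced by the known value $k_0-i/b=\lceil bs\rceil/b$. The displaced frames are still disjoint. The codebook is bounded and Lipschitz, independently of $n$. The displacement thus changes $x^*(t)$ by at most $C/n$, unless $t$ is within $1/n$ of the boundary of a word, which has probability at most $C/n$. On inputs that cannot be parsed, $G$ and $R$ return $0$.

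\paragraph{The finite window}
To compute $u(t)$, apply the rule defining $u^*(t)$ to
\begin{equation}
z_t(\cdot)=\sum_{|k|\le n}x(t+k)\,g(\cdot-t-k)
\end{equation}
in place of $z$. This defines a quantizer $F$ with window $2n+1$. By stationarity, the quantities
\[
\Delta^*=\langle[x(t)-x^*(t)]^2\rangle,\qquad p^*=\Pr\{u(t)\ne u^*(t)\}
\]
do not depend on $t$.

Let an overbar on these quantities denote the average over independent, uniformly distributed $\sigma$ and $\zeta_\psi$. Appendix~C provides $c_1>0$, and we put $\alpha=e^{-c_1n}$ and $c=\min\{\eta^4,c_1/3\}$. For $n\le b\le e^{cn}$, Appendices~B and~C show that
\begin{align}
\overline{\Delta^*}&\le K^{-2}+O(\sqrt\eta),\label{idealdist}\\
\overline{p^*}&\le Cn^2\alpha.\label{stable}
\end{align}
Choose $\eta$ so small that, for large $n$, the average of $\Delta^*+p^*/\sqrt\alpha$ is below $\Delta'=(K^{-2}+\Delta)/2<1$. Some fixed values of the parameters then give both $\Delta^*\le\Delta'$ and $p^*\le\sqrt\alpha$. The scheme with these values is deterministic.

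Except with probability $(2n+2)\sqrt\alpha\le e^{-cn}$, the waveforms $u$ and $u^*$ agree at $-n,\dots,n$ and at $\lambda$. Equation~(\ref{jumps}) now gives Eq.~(\ref{upper}). Since the output of the decoder is bounded, the distortion is at most $\Delta'+o(1)$, which is below $\Delta$ for large $n$. This proves Theorem~\ref{th3}.

\section{THEORETICAL RESULTS}

The three estimates combine into the law announced in the Introduction.

\begin{theorem}\label{th4}
Let $K\ge2$ and $K^{-2}<\Delta<1$. For $0<\varepsilon\le1/2$ and $L\in\{2,3,\dots,\infty\}$, let $r_{\min}$ be the least window of a scheme with distortion at most $\Delta$ and $\bar p_L\le\varepsilon$. Then
\[
c\,\Psi\le r_{\min}\le C\,\Psi,\qquad
\Psi=\log\frac1\varepsilon+\min\Big\{\log L,\frac1\varepsilon\Big\},
\]
where $c$ and $C$ depend only on $K$ and $\Delta$.
\end{theorem}

\begin{pf}
The distortion constraint implies Eq.~(\ref{beta}) with $\beta=\beta(K,\Delta)$. At least one third of the delays lie in $[1/4,3/4]$, so Theorem~\ref{th1} gives $\varepsilon\ge e^{-Cr}/48$. Since $r\ge1$, this yields $r\ge c\log(1/\varepsilon)$. By Theorem~\ref{th2}, either $r>\log L/(9\log K)$ or $r\ge\beta/(514\varepsilon)$. The lower bound follows.

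For the upper bound we use Theorem~\ref{th3} in two ways. If $L$ is finite, take $n=\lceil C\log(L/\varepsilon)\rceil$ and $b=nL$. For $C$ large this choice is admissible, and $p(i/L)\le e^{-cn}\le\varepsilon$ for every $i$. For any $L$, take instead $n=\lceil C/\varepsilon\rceil$ and $b=n$, which gives $p(\lambda)\le\varepsilon$ for every $\lambda$. The smaller of the two windows is at most $C\Psi$. \qed
\end{pf}

The proof shows that the same law holds when the largest error over the delays replaces the average. It also shows that a distortion close to the Shannon limit $K^{-2}$ affects only the constants.

A single delay $\lambda\in(0,1)$, known when the quantizer is designed, always falls in the exponential regime, even if it is irrational. By Dirichlet's approximation theorem there is a positive integer $b'\le e^{cn}/n$ with $\mathrm{dist}(b'n\lambda,\mathbb Z)\le2ne^{-cn}$. Theorem~\ref{th3} with $b=nb'$ and Theorem~\ref{th1} then show that the least error at that delay, under the same distortion constraint, is $e^{-\Theta(r)}$.

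\section{COMPARISON WITH SINC INTERPOLATION}

The quantizers $f$ of Ref.~\cite{lb10} are antisymmetric and have no zero level. They satisfy Eq.~(\ref{beta}) with $\beta=1/2$, and Theorem~\ref{th1} with $r=1$ gives
\begin{equation}
p(\lambda)\ge c_0\sin^8(\pi\lambda)
\label{floor}
\end{equation}
for every estimator, with an absolute constant $c_0>0$. Thus, at a fixed noninteger delay, the bivariate distribution studied there never concentrates on its diagonal, however dense the levels are.

The constant obtained in this way is very small. A closer comparison is possible when each level is the conditional mean of its cell, as it is for the quantizers of Max. The estimate of Ref.~\cite{lb10} is then $f(\hat x)$, where $\hat x=\sum_kf(x_k)\sinc(\lambda-k)$ is the conditional mean of $x(\lambda)$ given the record. If $p_{\rm sinc}$ denotes its probability of error, every estimator satisfies
\begin{equation}
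p(\lambda)\ge p_{\rm sinc}(\lambda)/e.
\label{factor}
\end{equation}

To prove this, condition on the record. The samples become independent Gaussian variables restricted to intervals. Log-concavity is preserved by independent sums and weak limits, so the conditional law of $x(\lambda)$ is log-concave. By Gr\"unbaum's inequality~\cite{lovasz}, such a law gives mass at least $1/e$ to each closed half-line ending at its mean. A cell that does not contain $\hat x$ misses one of these half-lines, and so has conditional probability at most $1-1/e$. Whenever an estimator departs from $f(\hat x)$, its conditional probability of error is therefore at least $1/e$. Otherwise the two conditional errors coincide. Averaging over the record gives Eq.~(\ref{factor}).

\section{AN APPLICATION TO SAMPLING RATE CONVERSION}

Consider the conversion treated in Ref.~\cite{lb10}, from the sampling period $1$ to the period $D/L$, where $D$ and $L$ are coprime. The fractional parts of the output times run cyclically through the values $i/L$. The expected fraction of wrong output symbols is therefore $\bar p_L$. For one-bit symbols, written as $\pm1$, the degree of coherence between the converted sequence and its target is $\gamma=1-2\bar p_L$.

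With the sign quantizer, Eq.~(\ref{floor}) keeps $\gamma$ away from one, uniformly in $L\ge2$. Consider instead all one-bit schemes with window $r$ and distortion at most $1-2/\pi$, which is the distortion of the sign quantizer with ideal reconstruction. For large $r$, Theorems~\ref{th1}--\ref{th3} give
\begin{equation}
1-\sup\gamma=
\begin{cases}
e^{-\Theta(r)},&2\le L\le e^{cr},\\
\Theta(1/r),&L\ge2^{9r}.
\end{cases}
\end{equation}
The best performance thus depends on the denominator of the ratio $D/L$. Two arbitrarily close conversion ratios can fall in different regimes.

\section{CONCLUSIONS}

We have determined how far the resampling error of a quantized Gaussian signal with flat spectrum can be reduced. For the scalar quantizers of Lanucara and Borghi, the error at a noninteger delay has a positive floor that is independent of the number of levels. For the quantizers of Max, their estimator is optimal within the factor $e$. Quantizers with memory can make the error arbitrarily small at any distortion above the Shannon limit, and Eq.~(\ref{law}) gives the order of the necessary window.

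The constants have not been optimized. The symbols of the matching scheme must be decoded before they can be read as amplitudes, and we have not shown that the same rates are attainable when each symbol must itself approximate the signal. The lower bounds do apply to that case. Finally, Theorem~\ref{th2} restricts the window of the resampler as well as that of the quantizer. The best error for a continuously variable delay, when the resampler has a much longer window than the quantizer, is not determined here.

\section*{Appendix A. Derivation of Eqs.~(\ref{cauchy}) and (\ref{decouple})}

Up to the signs of its rows and columns, $\mathbf H$ is $\sin(\pi\lambda)/\pi$ times the Cauchy matrix with entries $1/(k-j-\lambda)$, where $|j|\le n$ and $k\in B$. The entry $(k,j)$ of the inverse of the latter has modulus~\cite{schechter}
\[
\frac{\prod_{k'\in B}|k'-j-\lambda|\ \prod_{|j'|\le n}|k-j'-\lambda|}
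{|k-j-\lambda|\ \prod_{k'\ne k}|k-k'|\ \prod_{j'\ne j}|j-j'|}.
\]
All factors containing $\lambda$ lie between $1$ and $5r$. Each product in the denominator has the form $i!\,(r-1-i)!\ge(r-1)!/2^{r-1}$. The entry is therefore at most $(10r)^{2r}/[(r-1)!]^2\le e^{Cr}$. The operator norm is at most $r$ times the largest entry, and Eq.~(\ref{cauchy}) follows.

Next consider the standard Gaussian vectors $y$ and $(x_k)_{2r+2\le k\le5r-1}$. Their cross-covariance matrix has at most $3r^2$ entries. Each has modulus at most $2/(3\pi r)$, because $k-j-\lambda\ge3r/2$. Its singular values thus satisfy $\sum s_i^2\le4/(3\pi^2)$.

Let $\varphi$ be the joint density of the two vectors, and $\varphi_0$ the product of their densities. The joint covariance has eigenvalues $1\pm s_i$ and $1$. Integration along its eigenvectors gives
\[
\int\frac{\varphi_0^2}{\varphi}=\prod_i\frac{1-s_i^2}{\sqrt{1-4s_i^2}}
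\le\Big(1-4\sum_is_i^2\Big)^{-1/2}<2.
\]
By the Schwarz inequality, $(\int_E\varphi_0)^2\le2\int_E\varphi$. For $E=E_1\cap E_2$ this is Eq.~(\ref{decouple}).

\section*{Appendix B. Derivation of Eq.~(\ref{idealdist})}

The Fourier transform $\hat g$ is the convolution of the indicator of $|\nu|\le(1-\eta)/2$ with the probability density $\sqrt{\pi n}\,e^{-\pi^2n\nu^2}$. It lies between $0$ and $1$, and it tends to that indicator away from the band edges, uniformly near $\nu=0$. Moreover $|\hat\Lambda(\nu)|^2=\ell\sinc^4(\ell\nu)$. Hence, as $n\to\infty$,
\begin{equation}
\langle(x-z)^2\rangle\to\eta,\qquad\langle w^2\rangle\to\tfrac23,\qquad\ell^2\langle w'^2\rangle\to2.
\label{variances}
\end{equation}
By Rice's formula~\cite{cramer}, the mean number of zeros of $w$ per unit time is $\pi^{-1}(\langle w'^2\rangle/\langle w^2\rangle)^{1/2}$. This is at most $1/\ell$ for large $n$.

We first show that long gaps between zeros are rare. Let $I$ be an interval of length $n/10$. Since $\Pr\{|w(t)|\le2\eta\}=O(\eta)$, Markov's inequality shows that, except with probability $O(\eta)$, $|w|$ exceeds $2\eta$ on at least half of $I$. If in addition $w$ has no zero in $I$, its mean over $I$ has modulus at least $\eta$. The spectral density of $w$ is at most $\ell$, so this mean has variance at most $10\ell/n=10\eta^3$. By Chebyshev's inequality, $I$ is free of zeros with probability $O(\eta)$.

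By Eq.~(\ref{frame}), the origin lies in a data word whenever $w$ has a zero in $[-n/10,0]$ and none in $[-(J_0+1)d,d]$. We have $J_0d\le2d+4\lceil\log_2b\rceil$ and $\log b\le\eta^4n$. The probability of a zero in the second interval is therefore at most $(J_0+2)d/\ell=O(\eta)$. Thus the origin is outside the data words with probability $O(\eta)$. By the Schwarz inequality, this event contributes $O(\sqrt\eta)$ to $\Delta^*$.

For the data words, define $\psi_t$ by Eq.~(\ref{nearest}) for every real $t$, and put $V(t)=\|x(t+\cdot)-\psi_t\|^2$. This process is stationary and does not depend on $\sigma$. By stationarity, the data words contribute $d\,\langle\sum_tV(t)\rangle$ to $\Delta^*$, where the sum runs over their starting points in $[0,1)$.

The starting points associated with a zero $\tau$ have the form $\tau+\sigma+jd$ and lie in $[\tau,\tau')$. As $\sigma$ ranges over $[0,d)$, they visit each point of that gap at most once. The average of the contribution over $\sigma$ is consequently at most $\langle\int_0^1V(t)\,dt\rangle=\langle V(0)\rangle$. Finally, Eq.~(\ref{nearest}) and the triangle inequality give
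\[
V(0)^{1/2}\le\min_{\psi\in\mathcal C}\|x-\psi\|+2\|x-z\|+\eta.
\]
Equations~(\ref{codebook}) and~(\ref{variances}) then yield $\langle V(0)\rangle\le K^{-2}+O(\sqrt\eta)$, which proves Eq.~(\ref{idealdist}).

\section*{Appendix C. Derivation of Eq.~(\ref{stable})}

We begin with the exponential accuracy of sampling series with a Gaussian window, a classical fact~\cite{qian} that we derive in the form needed. Poisson's formula gives
\[
\sum_kg(t-k)e^{2\pi i\nu k}=\sum_j\hat g(\nu+j)e^{2\pi i(\nu+j)t}.
\]
By the spectral representation of $x$, the variance of $z_0(t)-z(t)$ is therefore
\[
\int_{-1/2}^{1/2}\Big|\sum_{j\ne0}\hat g(\nu+j)e^{2\pi i(\nu+j)t}-\sum_{|k|>n}g(t-k)e^{2\pi i\nu k}\Big|^2d\nu .
\]
For $|\nu|\ge1/2$ we have $\hat g(\nu)\le\exp\{-\pi^2n[|\nu|-(1-\eta)/2]^2\}$, and always $|g(t-k)|\le e^{-(t-k)^2/n}$. Both sums are thus exponentially small in $n$, uniformly for $|t|\le n/2$. We can fix $c_1>0$, depending only on $\eta$, such that for $\alpha=e^{-c_1n}$ and large $n$,
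\begin{equation}
\Big\langle\int_{-n/2}^{n/2}(z-z_0)^2\,dt\Big\rangle\le\alpha^{11}.
\label{accuracy}
\end{equation}

We claim that, except with probability $Cn^2\alpha$, the following four conditions hold:
\begin{enumerate}
\item[(a)] $\int_{-n/2}^{n/2}(z-z_0)^2\,dt\le\alpha^{10}$;
\item[(b)] $|z'|$ and $|w''|$ are at most $1/\alpha$ on $[-n,n]$;
\item[(c)] $\max\{|w|,|w'|\}>\alpha^2$ on $[-n/2,n/2]$;
\item[(d)] $w$ has no zero in $[-2\alpha^3,2\alpha^3]$.
\end{enumerate}
Condition (a) follows from Eq.~(\ref{accuracy}) and Markov's inequality, and (d) from the density of zeros. For (b), apply $\sup f^2\le\int(2f^2+f'^2)$ on each unit interval. The spectra of $z$ and $w$ lie in $[-1/2,1/2]$, so the derivatives involved have bounded variances, and (b) fails with probability at most $Cn\alpha^2$.

If (b) holds and (c) fails, then $|w|$ and $|w'|$ are both at most $2\alpha^2$ on a subinterval of $[-n,n]$ of length $\alpha^3$. The variables $w(t)$ and $w'(t)$ are independent and Gaussian, with joint density at most $Cn$ by Eq.~(\ref{variances}). The expected measure of the set of such $t\in[-n,n]$ is thus at most $Cn^2\alpha^4$. Markov's inequality proves the claim.

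Fix a signal satisfying (a)--(d), and put $w_0=\Lambda*z_0$. Both $\Lambda$ and $\Lambda'$ have $L^2$ norm at most one. By (a), $|w-w_0|$ and $|w'-w_0'|$ are at most $\alpha^5$ on $[-n/3,n/3]$. By (c), at any zero of $(1-\theta)w+\theta w_0$ in this interval, with $0\le\theta\le1$, the derivative in $t$ has modulus at least $\alpha^2/2$. The implicit function theorem shows that, as $\theta$ goes from $0$ to $1$, the zeros move by at most $2\alpha^3$, and that none is created or destroyed in the interior.

If $w$ has no zero in $[-n/4,0]$, then by (d) $w_0$ has none in $[-n/5,0]$, and $u(0)=u^*(0)=0$. Otherwise let $\tau<0<\tau'$ be the zeros of $w$ adjacent to the origin. By (d), the last zero of $w_0$ before the origin is within $2\alpha^3$ of $\tau$. The same holds for the next zero and $\tau'$, unless $\tau'>n/4$, in which case $J=\lfloor n/8d\rfloor$ for both functions. The symbols $u(0)$ and $u^*(0)$ can now differ only if one of three decisions changes. We bound the probability of each over the parameters.

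First, $\lfloor(\tau'-\tau-\sigma)/d\rfloor$, when it is relevant, changes with probability at most $4\alpha^3$, because $\sigma$ is uniform on $[0,d)$.

Second, $\lfloor-b(\tau+\sigma)\rfloor$ changes with probability at most $2b\alpha^3\le2\alpha^2$, because $b\sigma$ is uniform modulo one. This integer gives both the position of the origin in the string and the index $i$.

Third, suppose that these decisions are unchanged and that the origin is in a data word. The starting point of that word moves by at most $2\alpha^3$. By (a) and (b), every norm in Eq.~(\ref{nearest}) changes by at most $C\alpha^2$. The minimizer can change only if two of the quantities being compared are within $2C\alpha^2$ of each other. Given the signal and $\sigma$, the $\zeta_\psi$ are independent and uniform on $[0,\eta]$, so this has probability at most $4C|\mathcal C|^2\alpha^2/\eta$.

Adding these three probabilities to the probability that one of (a)--(d) fails gives Eq.~(\ref{stable}).

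\end{document}
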